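# Single-valued prederivatives of γ-paraconvex set-valued maps with γ > 1, and sharp Lipschitz and Hölder estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a $C$-$\gamma$-paraconvex set-valued mapping between Banach spaces $X$ and $Y$. First, assuming that the values of $G+C$ on a ball are at bounded Hausdorff distance from each other, we give a Lipschitz constant for $G+C$ on smaller balls. It is valid for all $\gamma>0$ and best possible for $0<\gamma\le2$. Next, for $\gamma>1$, we show that $G+C$ has a continuous *single-valued* pseudo strict prederivative, of almost least norm, at each point $(\bar x,\bar y)$ of its graph such that $d(\bar y,G(x)+C)$ is bounded near $\bar x$. This fails for $\gamma\le1$. When $X$ ranges over all Banach spaces, such a prederivative can always be chosen Lipschitz exactly when $\dim Y<\infty$. For $Y=L_p$, $1<p<\infty$, its optimal Hölder exponent is $1/\max\{2,p\}$. We apply the results to Pareto minimizers for pointed cones with nonempty interior.

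**MSC:** 49J52; 49J53; 46B07

**Keywords:** $\gamma$-paraconvex set-valued mapping; prederivative; Hölder selection; Pareto minimizer

## 1 Introduction

Consider a set-valued mapping $G:X\rightrightarrows Y$ between Banach spaces. A prederivative of $G$ is a positively homogeneous mapping that controls its increments to first order. Any positively homogeneous enlargement of a prederivative is again one, so a prederivative is informative only if its values are small.

Prederivatives go back to Ioffe [1] and were developed for set-valued mappings by Pang [2]. Gaydu, Geoffroy and Marcelin [3] proved their existence for convex mappings. Huang and Ning [4] passed to the $\gamma$-paraconvex mappings of Rolewicz [5]. Their main result [4, Theorem 3.2] assumes that $\gamma\ge1$, that $G$ is $C$-$\gamma$-paraconvex with modulus $r$, and that

$$G(x)=A(x)+E(x),\quad \emptyset\ne A(x)\subseteq\eta B_Y,\quad 0\in E(x)\subseteq C,\qquad x\in\bar x+\alpha B_X, \tag{1.1}$$

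with $E(x)$ convex. It concludes that $G+C$ is Lipschitz on $\bar x+\frac\alpha4B_X$ with constant $L=16\eta/\alpha+r(3\alpha/4)^{\gamma-1}$, so that $h\mapsto L\|h\|B_Y$ is a strict prederivative. Their pseudo strict prederivative [4, Theorem 3.1] is also a ball. Related Lipschitz properties are studied in [6–8].

Smaller approximations are known in two special settings. In finite dimensions, Pang [9] characterized compact convex-valued pseudo strict prederivatives by graphical derivatives, and for Clarke regular graphs this leads to single-valued ones. In Banach spaces, the theorem of de Jeu and Messerschmidt [10] gives continuous positively homogeneous selections when the graph is a closed convex cone and the domain is the whole space. For a general paraconvex mapping in infinite dimensions the first-order approximation must be made uniform over a noncompact set of directions. This leaves two questions. How small can a prederivative of a paraconvex mapping be? How regularly can it depend on the direction?

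We first find the best Lipschitz constant in [4, Theorem 3.2] for $0<\gamma\le2$, under a weaker hypothesis (Theorem 3.1). For $\gamma>1$ we then replace the ball in [4, Theorem 3.1] by one point, and the ball in [4, Theorem 3.2] by a continuous image of $A(\bar x)$ (Theorem 3.2 and Corollary 3.1). We determine the best regularity that can be guaranteed for all $X$ when $Y$ is finite-dimensional or an $L_p$ space with $1<p<\infty$, and up to the endpoint exponent when $Y$ is a Banach lattice (Corollary 3.2). Section 4 contains the optimality conditions.

## 2 Preliminaries

Throughout, $X$ and $Y$ are nonzero real Banach spaces with closed unit balls $B_X$ and $B_Y$, and $C\subseteq Y$ is a closed convex cone, possibly $\{0\}$. We write $\operatorname{Dom}(G)$ and $\operatorname{Gr}(G)$ for the domain and graph of $G$, and $t_+=\max\{t,0\}$.

**Definition 2.1** ([4, 5]) Let $\gamma,r>0$. The mapping $G$ is *$C$-$\gamma$-paraconvex with modulus $r$* if, for all $x,x'\in X$ and $\theta\in(0,1)$,
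$$\theta G(x)+(1-\theta)G(x')\subseteq G(\theta x+(1-\theta)x')+r\min\{\theta,1-\theta\}\|x-x'\|^\gamma B_Y+C .$$

**Definition 2.2** ([2, 3]) Let $F,\Phi:X\rightrightarrows Y$, with $0\in\Phi(0)$ and $\Phi(\lambda h)=\lambda\Phi(h)$ for $\lambda>0$. Then $\Phi$ is a *pseudo strict prederivative* of $F$ at $(\bar x,\bar y)\in\operatorname{Gr}(F)$ if for every $\delta>0$ there are neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that
$$F(u)\cap V\subseteq F(u')+\Phi(u-u')+\delta\|u-u'\|B_Y,\qquad u,u'\in U.$$
It is a *strict prederivative* at $\bar x$ if this holds with $V=Y$.

From now on $G$ is $C$-$\gamma$-paraconvex with modulus $r$. Its graph need not be closed. Put
$$F=G+C,\qquad g(x,y)=d(y,F(x)),\qquad \Lambda(M,d)=\inf_{0<s\le d}\Big(\frac Ms+rs^{\gamma-1}\Big),$$
where $d(y,\emptyset)=\infty$. By Definition 2.1 the values of $F$ are convex, and for $z=(x,y)$, $z'=(x',y')$,
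$$g(\theta z+(1-\theta)z')\le\theta g(z)+(1-\theta)g(z')+r\min\{\theta,1-\theta\}\|x-x'\|^\gamma. \tag{2.1}$$
Since $F(x)+C=F(x)$, we also have
$$g(x,w)\le g(x,y)+d(w,y+C). \tag{2.2}$$

**Definition 2.3** For $2\le q<\infty$, the space $Y$ is *$q$-uniformly convexifiable* if it has an equivalent norm $|\cdot|$ such that, for some $c>0$,
$$\Big|\frac{a+b}2\Big|^q+c|a-b|^q\le\frac{|a|^q+|b|^q}2,\qquad a,b\in Y. \tag{2.3}$$
For $1\le q<\infty$, it *contains $\ell_q^m$'s uniformly* if for every $m$ it has a subspace 2-isomorphic to $\ell_q^m$. We write $q_Y$ for the infimum of the cotypes of $Y$.

Inequality (2.3) is equivalent to a modulus of convexity of power type $q$ [11], so such spaces are superreflexive. We use the following known results.

**Lemma 2.1**

(a) ([12]) A lower semicontinuous mapping from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection.

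(b) ([13, Chapter 2]) In a finite-dimensional space, the Steiner point of a nonempty compact convex set belongs to the set and is Lipschitz for the Hausdorff distance.

(c) (Dvoretzky, see [13]; Maurey and Pisier [14]) Every infinite-dimensional $Y$ contains $\ell_2^m$'s uniformly. If it does not contain $\ell_1^m$'s uniformly, then it has type greater than 1, $q_Y<\infty$, and it contains $\ell_{q_Y}^m$'s uniformly.

(d) ([11], [15, Section 1.f]) For $1<p<\infty$, $L_p(\mu)$ is $\max\{2,p\}$-uniformly convexifiable. An infinite-dimensional Banach lattice of type greater than 1 is $q$-uniformly convexifiable for every $q>q_Y$.

## 3 Small prederivatives of gamma paraconvex set-valued mappings

We begin with the Lipschitz constant, then construct single-valued prederivatives, and finally examine their regularity.

**Lemma 3.1** *Let $\gamma>0$, $y\in Y$, and $g(\cdot,y)\le M$ on $\bar x+\alpha B_X$. If $\|u-\bar x\|+s\le\alpha$ and $\|u'-u\|<s$, then*
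$$g(u',y)\le g(u,y)+(M/s+rs^{\gamma-1})\|u'-u\|. \tag{3.1}$$
*Consequently, for $0<\rho<\alpha$, the function $g(\cdot,y)$ is $\Lambda(M,\alpha-\rho)$-Lipschitz on $\bar x+\rho B_X$.*

*Proof* Let $\theta=\|u'-u\|/s>0$ and $u''=u+(u'-u)/\theta$. Then $\|u''-u\|=s$, and (2.1) gives $g(u',y)\le(1-\theta)g(u,y)+\theta M+r\theta s^\gamma$. This proves (3.1). For the last assertion, fix $s\le\alpha-\rho$, divide a segment into pieces shorter than $s$, apply (3.1) to each, and take the infimum over $s$. ∎

**Theorem 3.1** *Let $\gamma>0$, $M>0$ and $\bar x+\alpha B_X\subseteq\operatorname{Dom}(G)$. Suppose that*
$$d(y,F(x'))\le M\quad\text{for all }x,x'\in\bar x+\alpha B_X,\ y\in F(x). \tag{3.2}$$
*If $0<\rho<\alpha$ and $L>\Lambda(M,\alpha-\rho)$, then*
$$F(u)\subseteq F(u')+L\|u-u'\|B_Y,\qquad u,u'\in\bar x+\rho B_X. \tag{3.3}$$
*For $0<\gamma\le2$ and all $M,r,\alpha,\rho$ as above, $\Lambda(M,\alpha-\rho)$ cannot be replaced by a smaller number, even for $X=Y=\mathbb R$ and $G$ satisfying (1.1) with $\eta=M/2$.*

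*Proof* Lemma 3.1, applied to each $y\in F(u)$, gives (3.3).

For sharpness take $\bar x=0$, $C=\mathbb R_+$, and $G(x)=\{f(x)-M/2\}$ for $|x|\le\alpha$, with $G(x)=\emptyset$ otherwise. We need $0\le f\le M$, and $f$ must satisfy the scalar form of (2.1). Then (3.3) says that $f$ is $L$-Lipschitz on $[-\rho,\rho]$. Fix $0<\rho'<\rho$ and put $d=\alpha-\rho'$ and $t=x-\rho'$, so that $t\le d$.

If $1<\gamma\le2$, let
$$f=\max\{0,\ \Lambda(M,d)t_+-rt_+^\gamma\}.$$
The definition of $\Lambda$ gives $f\le M$. The convex function $p(t)=t_+^\gamma$ satisfies $|p'(a)-p'(b)|\le\gamma|a-b|^{\gamma-1}$. Comparing it with its tangents at $a$ and at $b$ gives
$$(1-\theta)p(a)+\theta p(b)-p((1-\theta)a+\theta b)\le\min\{\theta,1-\theta\}|a-b|^\gamma .$$
Hence $f$ is paraconvex with modulus $r$. Its right derivative at $\rho'$ is $\Lambda(M,d)$.

If $0<\gamma\le1$, then $\Lambda(M,d)=M/d+\kappa$ with $\kappa=rd^{\gamma-1}$. For $0<\varepsilon<\min\{d,M/\kappa\}$ let
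$$f=(M-\kappa\varepsilon)t_+/d+\kappa\,\xi(t),\qquad \xi(t)=\min\{t_+,\varepsilon\}.$$
Again $0\le f\le M$. For $a<b\le d$ and $m=(1-\theta)a+\theta b$, monotonicity of $\xi$ and convexity of $t_+$ give
$$\xi(m)-(1-\theta)\xi(a)-\theta\xi(b)\le(1-\theta)(m_+-a_+)\le\theta(1-\theta)(b_+-a_+).$$
Since $b_+-a_+\le\min\{b-a,d\}\le(b-a)^\gamma d^{1-\gamma}$, the function $f$ is paraconvex with modulus $r$. Its right derivative at $\rho'$ is $\Lambda(M,d)-\kappa\varepsilon/d$.

Letting $\varepsilon\downarrow0$ and $\rho'\uparrow\rho$ proves sharpness. ∎

**Remark 3.1** Condition (1.1) gives $F(x)=A(x)+C$, and hence (3.2) with $M=2\eta$. For $\rho=\alpha/4$ we get
$$\Lambda(2\eta,3\alpha/4)\le \frac{8\eta}{3\alpha}+r\Big(\frac{3\alpha}4\Big)^{\gamma-1}.$$
The first term is six times smaller than in [4, Theorem 3.2], and the restriction $\gamma\ge1$ disappears. A bound of the form (3.2) is also necessary for $F$ to be Lipschitz on a ball. The case $\gamma>2$ is degenerate, since locally Lipschitz $\gamma$-paraconvex functions are then convex [5].

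The construction of small prederivatives needs only the following hypothesis.

**(H)** $S$ is a nonempty subset of $F(\bar x)$, and there are $\alpha,M>0$ with $g(x,y)\le M$ for all $x\in\bar x+\alpha B_X$ and $y\in S$.

Under (H), inequality (3.1) shows that
$$\ell(S):=\limsup_{x\to\bar x}\ \sup_{y\in S}\frac{g(x,y)}{\|x-\bar x\|}\le\Lambda(M,\alpha).$$

The next lemma uses the familiar near-monotonicity of difference quotients of paraconvex mappings (see [16]), but for all directions at once. We denote by $\ell_\infty(W,Y)$ the Banach space of bounded functions $W\to Y$, and identify elements of $Y$ with constant functions.

**Lemma 3.2** *Let $\gamma>1$, $\emptyset\neq S\subseteq F(\bar x)$, $w_0\in Y$, and let $W\subseteq X$ be nonempty and bounded. Suppose that*
$$b>\liminf_{t\downarrow0}\ \sup_{y\in S,\,h\in W}t^{-1}g(\bar x+th,y+tw_0).$$
*Then there are $s,N_1>0$ and a continuous map $y\mapsto v_y$ from $S$ to $\ell_\infty(W,Y)$ such that*
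$$\|v_y(h)-w_0\|\le b,\qquad g(\bar x+th,y+tv_y(h))\le N_1t^\gamma\qquad(y\in S,\ h\in W,\ 0<t\le s).$$

*Proof* Let $Z=\ell_\infty(W,Y)$, choose $R>0$ with $W\subseteq RB_X$, and put
$$\varepsilon(t)=rR^\gamma t^{\gamma-1},\qquad J_t(y,z)=t^{-1}\sup_{h\in W}g(\bar x+th,y+tz(h)).$$
The function $J_t(y,\cdot)$ is 1-Lipschitz on $Z$ whenever it is finite. Since $g(\bar x,y)=0$, (2.1) gives
$$J_{t'}(y,z)\le J_t(y,z)+\varepsilon(t),\qquad 0<t'\le t. \tag{3.4}$$
Let $c=2/(1-2^{1-\gamma})$. Choose $b'<b$ and $s>0$ with $J_s(y,w_0)\le b'$ for all $y\in S$ and $b'+(1+c)\varepsilon(s)\le b$. For $t\le s$ the set
$$P_t=\{z\in Z: z(h)\in\operatorname{cl}F(\bar x+th)\text{ for all }h\in W\}$$
is closed and convex. Choosing almost nearest points for each $h$ separately shows that it is nonempty and that $J_t(y,z)=t^{-1}d(y+tz,P_t)$.

For a nonempty convex $P\subseteq Z$ and $\epsilon>0$, there is a continuous $\pi:Z\to P$ with $\|\pi(z)-z\|\le d(z,P)+\epsilon$. To see this, cover $Z$ by open balls of radius $\epsilon/3$, choose for each center a point of $P$ that is nearest up to $\epsilon/3$, and average these points with a locally finite partition of unity.

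Put $t_j=2^{-j}s$ and $\varepsilon_j=\varepsilon(t_j)$. Let $\pi_j$ be such a map for $P_{t_j}$ and $\epsilon=t_j\varepsilon_j$. Define continuous maps by
$$v_y^{-1}=w_0,\qquad v^j_y=t_j^{-1}\big(\pi_j(y+t_jv_y^{j-1})-y\big)\quad(j\ge0).$$
Then $J_{t_j}(y,v_y^j)=0$ and $\|v_y^j-v_y^{j-1}\|\le J_{t_j}(y,v_y^{j-1})+\varepsilon_j$. The right side is at most $b'+\varepsilon_0$ for $j=0$, and at most $2\varepsilon_{j-1}$ for $j\ge1$ by (3.4).

Thus $v^j$ converges uniformly on $S$ to a continuous $v$, with $\|v_y-v_y^j\|\le c\varepsilon_j$ for $j\ge0$ and $\|v_y-w_0\|\le b$. For $t_{j+1}<t\le t_j$, (3.4) gives
$$J_t(y,v_y)\le(1+c)\varepsilon_j\le(1+c)\varepsilon(2t).$$
This is the required estimate. ∎

**Lemma 3.3** *Let $\gamma>1$, and let $z=(x,y)=\sum_i\mu_iz_i$ be a finite convex combination of points $z_i=(x_i,y_i)$ with $g(z_i)<\infty$. Then*
$$g(z)\le\sum_i\mu_i\big(g(z_i)+r\|x_i-x\|^\gamma\big).$$

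*Proof* We may assume all $\mu_i>0$. By (2.1), $g(z)<\infty$. Put $D(e)=\limsup_{t\downarrow0}t^{-1}(g(z+te)-g(z))$. Then (2.1) gives
$$D(z_i-z)\le g(z_i)-g(z)+r\|x_i-x\|^\gamma.$$
If $D(e),D(e')<\infty$, it also gives $D(\theta e+(1-\theta)e')\le\theta D(e)+(1-\theta)D(e')$, because the error term is $O(t^\gamma)=o(t)$. By induction, $0=D(0)\le\sum_i\mu_iD(z_i-z)$. ∎

**Lemma 3.4** *Let $\gamma>1$, assume (H), and let $L,N_2,s>0$. There are $N,\rho_0>0$ with the following property. If $y\in S$, $\|h\|=1$, $\|k\|\le L$ and*
$$g(\bar x+th,y+tk)\le N_2t^\gamma\qquad(0<t\le s), \tag{3.5}$$
*then*
$$g(u+th,w+tk)\le g(u,w)+N\rho^{1-1/\gamma}t$$
*whenever $0<\rho\le\rho_0$, $\|u-\bar x\|\le\rho$, $d(w,y+C)\le\rho$ and $0\le t\le2\rho$.*

*Proof* Put $\tau=\rho^{1/\gamma}$. Choose $\rho_0$ so that $2\rho<\tau\le s$, $\rho+\tau\le\alpha/2$ and $\tau L\le1$ for all $\rho\le\rho_0$. By Lemma 3.1, $g(\cdot,y+\tau k)$ is Lipschitz on $\bar x+\frac\alpha2B_X$ with constant $L_0=\Lambda(M+1,\alpha/2)$. With (2.2) and (3.5) this gives
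$$g(u+\tau h,w+\tau k)\le g(\bar x+\tau h,y+\tau k)+(L_0+1)\rho\le(N_2+L_0+1)\tau^\gamma.$$
Now apply (2.1) to $(u+\tau h,w+\tau k)$ and $(u,w)$ with $\theta=t/\tau$. The claim follows with $N=N_2+L_0+1+r$. ∎

**Theorem 3.2** *Let $\gamma>1$, assume (H), and let $L>\ell(S)$. There are $N,\rho_0>0$ and a continuous map $\varphi:S\times X\to Y$, positively homogeneous in the second variable, such that $\|\varphi(y,h)\|\le L\|h\|$ and*
$$g\big(u',w-\varphi(y,u-u')\big)\le g(u,w)+N\rho^{1-1/\gamma}\|u-u'\| \tag{3.6}$$
*whenever $0<\rho\le\rho_0$, $y\in S$, $u,u'\in\bar x+\rho B_X$ and $d(w,y+C)\le\rho$. Moreover:*

(i) *For each $y\in S$, the single-valued map $\varphi(y,\cdot)$ is a pseudo strict prederivative of $G+C$ at $(\bar x,y)$.*

(ii) *Suppose that for every $\rho>0$ some neighborhood $U$ of $\bar x$ satisfies $G(U)\subseteq S+C+\rho B_Y$. Then $\Phi(h)=\varphi(S,h)$ is a strict prederivative of $G+C$ at $\bar x$, and $\Phi+C$ is a strict prederivative of $G$ at $\bar x$.*

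(iii) *If $Y$ is $q$-uniformly convexifiable, $\varphi$ can be chosen so that $\varphi(y,\cdot)$ is $1/q$-Hölder on $B_X$. If $\dim Y<\infty$, it can be chosen so that $\varphi(y,\cdot)$ is Lipschitz on $X$. In both cases the constant is independent of $y$.*

*Proof* Choose $\lambda>1$ with $\lambda\ell(S)<L$. Apply Lemma 3.2 with $W=\lambda B_X$, $w_0=0$ and $b=L$. For $y\in S$ and $h\in W$ define
$$K(y,h)=\operatorname{cl}\Big\{\sum_i\mu_iv_y(h_i):\ h_i\in W,\ \mu_i\ge0,\ \sum_i\mu_i=1,\ \sum_i\mu_ih_i=h\Big\},$$
where the sums are finite. This is a nonempty closed convex subset of $LB_Y$. By Lemma 3.3, every $k\in K(y,h)$ satisfies (3.5) with $N_2=N_1+r(2\lambda)^\gamma$.

Let $h,h'\in B_X$ and $t=\|h'-h\|>0$. Put $h''=h'+(\lambda-1)(h'-h)/t\in W$ and $\theta=t/(t+\lambda-1)$. Then $h'=(1-\theta)h+\theta h''$, so
$$(1-\theta)K(y,h)+\theta v_y(h'')\subseteq K(y,h').$$
It follows that the Hausdorff distance satisfies
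$$d_H\big(K(y,h),K(y',h')\big)\le\|v_y-v_{y'}\|+\frac{2L}{\lambda-1}\|h-h'\|. \tag{3.7}$$
By Lemma 2.1(a), $K$ has a continuous selection $k$ on $S\times B_X$. Set
$$\varphi(y,0)=0,\qquad\varphi(y,h)=-\|h\|\,k\big(y,-h/\|h\|\big)\quad(h\ne0).$$
This map is continuous, positively homogeneous and bounded as claimed. If $u'=u+th$ with $t>0$ and $\|h\|=1$, then $\varphi(y,u-u')=-tk(y,h)$. Hence Lemma 3.4 gives (3.6).

(i) Given $\delta>0$, choose $\rho\le\rho_0$ with $N\rho^{1-1/\gamma}<\delta$, and apply (3.6) to $w\in F(u)\cap(y+\rho B_Y)$.

(ii) Choose $\rho$ in the same way and take $U\subseteq\bar x+\rho B_X$ as in the hypothesis. For $u\in U$ and $w\in F(u)$ there is $y\in S$ with $d(w,y+C)\le\rho$. So (3.6) gives
$$F(u)\subseteq G(u')+C+\Phi(u-u')+\delta\|u-u'\|B_Y,\qquad u,u'\in U,$$
which proves both assertions.

(iii) If $\dim Y<\infty$, let $k(y,h)$ be the Steiner point of $K(y,h)$. If (2.3) holds, let it be the point of least $|\cdot|$-norm, which exists and is unique.

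We recall the standard estimate for the second choice. Let $K,K'$ be closed convex subsets of $\{|\cdot|\le R\}$, at Hausdorff distance $\epsilon$ for $|\cdot|$, with least-norm points $a,a'$. Choose $b\in K$ with $|b-a'|\le\epsilon$. Then $|b|\le|a|+2\epsilon$ and $|a|\le|(a+b)/2|$, so (2.3) gives
$$c|a-b|^q\le\tfrac12(|b|^q-|a|^q)\le qR^{q-1}\epsilon .$$
Hence $|a-a'|\le\epsilon+(qR^{q-1}\epsilon/c)^{1/q}$.

By (3.7), in both cases $k$ is continuous, and $k(y,\cdot)$ is $\beta$-Hölder with a constant $H$ independent of $y$. Here $\beta=1$ or $\beta=1/q$, respectively. For $0<\|h'\|\le\|h\|\le1$,
$$\|\varphi(y,h)-\varphi(y,h')\|\le L\|h-h'\|+\|h\|\,H\Big(\frac{2\|h-h'\|}{\|h\|}\Big)^\beta\le(2L+2H)\|h-h'\|^\beta .$$
For $\beta=1$ this extends to $X$ by homogeneity. ∎

**Corollary 3.1** *Let $\gamma>1$, assume (1.1), and let $L>\Lambda(2\eta,\alpha)$. Then $G+C$ has a strict prederivative $\Phi$ at $\bar x$ such that each $\Phi(h)$ is a continuous image of $A(\bar x)$ contained in $L\|h\|B_Y$, and $\Phi+C$ is a strict prederivative of $G$. In particular, $\Phi$ is single-valued if $A(\bar x)$ is a point, and compact-valued if $A(\bar x)$ is compact.*

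*Proof* Hypothesis (H) holds with $S=A(\bar x)$ and $M=2\eta$. Since $F(\bar x)=S+C$, Theorem 3.1 supplies the hypothesis of Theorem 3.2(ii). ∎

**Remark 3.2** Suppose that $F$ has a pseudo strict prederivative $\Psi$ at $(\bar x,\bar y)$ with $\Psi(h)\subseteq L\|h\|B_Y$. Taking $u=\bar x$ in Definition 2.2 shows that (H) holds for $S=\{\bar y\}$ and that $L\ge\ell(\{\bar y\})$. Thus in Theorem 3.2(i) the hypothesis is necessary, and the threshold for $L$ is exact.

The hypotheses of [4, Theorem 3.1] imply (H) with $C=\{0\}$, $S=\{\bar y\}$, $\alpha=\eta$ and $M=\delta$, in the notation used there. The radius obtained there is $2\delta/\eta+r(\eta/2)^{\gamma-1}+1>\Lambda(\delta,\eta)$. So for $\gamma>1$ our prederivative can be taken to be a continuous selection of theirs.

The following example shows that $\gamma>1$ is needed in Theorem 3.2 and Corollary 3.1.

**Example 3.1** Let $X=\mathbb R$, $Y=L_1[0,1]$, $C=\{0\}$, and $G(x)=\{\mathbf 1_{[0,x]}\}$ for $x\in[0,1]$, with $G(x)=\emptyset$ otherwise. The map $x\mapsto\mathbf 1_{[0,x]}$ is an isometry, so $G$ is $C$-$\gamma$-paraconvex with modulus 2 for every $\gamma\le1$. It satisfies (1.1) at $\bar x=1/2$.

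Let $\Phi$ be a pseudo strict prederivative there. Then $|I|^{-1}\mathbf 1_I\in\Phi(1)+\frac14B_Y$ for all nondegenerate intervals $I$ close enough to $\bar x$. For disjoint intervals these functions are at distance 2. Hence $\Phi(1)$ is not even relatively compact.

We now show that the exponents in Theorem 3.2(iii) are optimal. For a map $v$ on the unit ball of a normed space, let $\|v\|_\infty$ be the supremum of its norm and
$$\omega_v(t)=\sup\{\|v(x)-v(x')\|:\ \|x\|,\|x'\|\le1,\ \|x-x'\|\le t\}.$$
A *closed convex process* is a mapping whose graph is a closed convex cone. The next construction orders $\ell_q^{2^n}$ by means of the classical noise kernel on the discrete cube [17].

**Lemma 3.5** *Let $n\ge16$, $p=n^{-1/2}$, $2\le q<\infty$ and $E=\ell_q^{2^n}$. There are a finite-dimensional normed space $X_n$ and a closed convex process $T:X_n\rightrightarrows E$, with $T(x)\cap\|x\|B_E\neq\emptyset$ for all $x$, such that every selection $v$ of $T$ on $B_{X_n}$ satisfies*
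$$1\le e^{-\sqrt n/2}\|v\|_\infty+p^{-1/q}\omega_v(4p).$$

*Proof* Index the coordinates of $E$ by the sets $I\subseteq\{1,\dots,n\}$. Let $1/q+1/q'=1$. For $\sigma\in\{-1,1\}^n$ put
$$\pi_I=p^{|I|}(1-p)^{n-|I|},\qquad\chi_I(\sigma)=\prod_{i\in I}\sigma_i,$$
$$c_\sigma=\big(\pi_I^{1/q}\chi_I(\sigma)\big)_I\in E,\qquad f_\sigma=\big(\pi_I^{1/q'}\chi_I(\sigma)\big)_I\in E^*.$$
Since $\sum_I\pi_I=1$, these are unit vectors. Since the Walsh matrix $(\chi_I(\sigma))$ is invertible, they form bases of $E$ and $E^*$. Moreover,
$$\langle f_\tau,c_\sigma\rangle=\prod_i(1-p+p\sigma_i\tau_i)=(1-2p)^{\#\{i:\,\sigma_i\ne\tau_i\}}. \tag{3.8}$$
Thus $P=\{y\in E:\langle f_\tau,y\rangle\ge0\text{ for all }\tau\}$ is a pointed closed convex cone containing every $c_\sigma$, and $E=P-P$. Let $X_n$ be the vector space $E$ with the norm
$$\|x\|_n=\min\{\|c\|_q:\ c+x\in P,\ c-x\in P\},$$
and let $T(x)=x+P$. A minimizing $c$ belongs to $T(x)\cap\|x\|_nB_E$.

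Clearly $\|c_\sigma\|_n\le1$. Let $\sigma^i$ be $\sigma$ with its $i$th sign changed. Since $p\le1/4$, (3.8) gives
$$|\langle f_\tau,c_\sigma-c_{\sigma^i}\rangle|\le\frac{2p}{1-2p}\langle f_\tau,c_\sigma\rangle\le4p\langle f_\tau,c_\sigma\rangle\quad\text{for all }\tau .$$
Therefore $\|c_\sigma-c_{\sigma^i}\|_n\le4p$.

Let $v$ be a selection, and put $\omega=\omega_v(4p)$ and $a_I=\mathbb E\,[\chi_I(\sigma)v(c_\sigma)_I]$, where $\mathbb E$ is the average over $\sigma$. From $v(c_\sigma)\in c_\sigma+P$ we get $\langle f_\sigma,v(c_\sigma)\rangle\ge1$. Averaging gives
$$1\le\sum_I\pi_I^{1/q'}|a_I|. \tag{3.9}$$
The term $I=\emptyset$ is at most $(1-p)^{n/2}\|v\|_\infty\le e^{-\sqrt n/2}\|v\|_\infty$.

For $i\in I$ we have $a_I=\frac12\mathbb E\,[\chi_I(\sigma)(v(c_\sigma)-v(c_{\sigma^i}))_I]$. Jensen's inequality gives $\sum_{I\ni i}|a_I|^q\le(\omega/2)^q$, and summing over $i$,
$$\sum_I|I|\,|a_I|^q\le n(\omega/2)^q .$$
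Also,
$$\sum_{I\ne\emptyset}\frac{\pi_I}{|I|}\le2\sum_I\frac{\pi_I}{|I|+1}=\frac{2(1-(1-p)^{n+1})}{(n+1)p}\le\frac2{np}.$$
Hölder's inequality with weights $1-2/q$, $1/q$, $1/q$ now yields
$$\sum_{I\ne\emptyset}\pi_I^{1/q'}|a_I|=\sum_{I\neq\emptyset}\pi_I^{1-2/q}\Big(\frac{\pi_I}{|I|}\Big)^{1/q}\big(|I||a_I|^q\big)^{1/q}\le\Big(\frac2p\Big)^{1/q}\frac\omega2\le p^{-1/q}\omega .$$
Substituting in (3.9) completes the proof. ∎

**Theorem 3.3** *Let $Y$ contain $\ell_q^m$'s uniformly, where $q=1$ or $2\le q<\infty$. There are a separable Banach space $X$, a closed convex cone $C\subseteq Y$, and a mapping $G:X\rightrightarrows Y$ with closed convex graph, $\operatorname{Dom}(G)=B_X$, $G(B_X)\subseteq B_Y$ and $0\in G(0)\subseteq C$, such that every single-valued pseudo strict prederivative $\varphi$ of $G+C$ at $(0,0)$ satisfies*
$$\liminf_{t\downarrow0}t^{-1/q}\omega_\varphi(t)>0\quad\text{if }q\ge2,\qquad\qquad\inf_{t>0}\omega_\varphi(t)>0\quad\text{if }q=1 .$$

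*Proof* Let $n\ge16$ and $p_n=n^{-1/2}$. If $q\ge2$, put $q_n=q$ and $E_n=\ell_q^{2^n}$, and let $T_n$ be the process of Lemma 3.5.

If $q=1$, put $q_n=n$ and let $T_n'$ be the process of Lemma 3.5 for the exponent $q_n$. Choose a linear map $Q_n$ from a finite-dimensional space $E_n=\ell_1^{m_n}$ to $\ell_{q_n}^{2^n}$, with $\|Q_n\|\le2$, such that $Q_n(B_{E_n})$ contains the unit ball. It suffices to send the basis vectors to twice the points of a $\frac12$-net of the unit sphere. Put $T_n=Q_n^{-1}\circ T_n'$.

In both cases $T_n(x)\cap\|x\|B_{E_n}\ne\emptyset$, and every selection $v$ of $T_n$ on $B_{X_n}$ satisfies
$$1\le2e^{-\sqrt n/2}\|v\|_\infty+2p_n^{-1/q_n}\omega_v(4p_n). \tag{3.10}$$

Every subspace of $Y$ of finite codimension $\nu$ contains $\ell_q^m$'s uniformly. Indeed, split a copy of $\ell_q^{m(\nu+1)}$ into $m$ blocks of $\nu+1$ coordinates, and take in each block a nonzero vector of the subspace.

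We can therefore follow Mazur's construction of basic sequences. Choose successively linear maps $j_n:E_n\to Y$ with $\frac12\|e\|\le\|j_ne\|\le\|e\|$. After choosing $j_n$, fix finitely many norm-one functionals that norm $\sum_{m\le n}j_mE_m$ within a factor 2, and require all later ranges to lie in their kernels. For finite sums this gives
$$\Big\|\sum_{m\le n}j_me_m\Big\|\le2\Big\|\sum_mj_me_m\Big\|.$$
So on the closed span of the ranges there are linear maps $R_n$ into $E_n$ with $\|R_n\|\le8$, $R_nj_n=\mathrm{id}$, and $R_nj_m=0$ for $m\neq n$.

Let $X=(\bigoplus_nX_n)_{\ell_1}$. Define a closed convex process $T:X\rightrightarrows Y$ whose graph is the closure of the set of finite sums $\sum_n(x_n,j_ne_n)$ with $e_n\in T_n(x_n)$. Choosing $\|e_n\|\le\|x_n\|$ shows that $T(x)\cap\|x\|B_Y\ne\emptyset$ for all $x$. Since each $T_n$ is closed, $y\in T(x)$ implies $R_ny\in T_n(x_n)$. Put $C=T(0)$, and $G(x)=T(x)\cap B_Y$ for $x\in B_X$, with $G(x)=\emptyset$ otherwise. Then $G$ has the listed properties, and $G+C\subseteq T$.

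Let $\varphi$ be a single-valued pseudo strict prederivative of $G+C$ at $(0,0)$. Take $u=0$ and $u'=th$, with $t>0$ small, in Definition 2.2. Dividing by $t$ gives $d(-\varphi(-h),T(h))\le\delta\|h\|$ for every $\delta>0$. Hence $-\varphi(-h)\in T(h)$, and $h\mapsto-R_n\varphi(-h)$, restricted to $X_n$, is a selection of $T_n$.

If $\varphi$ is unbounded on $B_X$, then $\omega_\varphi(t)=\infty$ for all $t>0$. Otherwise (3.10) gives
$$\omega_\varphi(4p_n)\ge\tfrac1{32}\,p_n^{1/q_n}\quad\text{for all large }n.$$
For $q\ge2$ the conclusion follows because $\omega_\varphi$ is nondecreasing and $p_{n+1}/p_n\to1$. For $q=1$ it follows because $p_n^{1/n}\to1$. ∎

For $0<\beta\le1$, say that $Y$ has property $(P_\beta)$ if the following holds for all $X$, $C$, $\gamma>1$, $G$ and $(\bar x,\bar y)$ satisfying (H) with $S=\{\bar y\}$: the mapping $G+C$ has a single-valued pseudo strict prederivative at $(\bar x,\bar y)$ that is $\beta$-Hölder on $B_X$. Define $(P_0)$ in the same way, with uniform continuity on $B_X$.

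**Corollary 3.2**

(i) *If $\dim Y<\infty$, then $Y$ has $(P_1)$. If $\dim Y=\infty$, then $Y$ fails $(P_\beta)$ for every $\beta>1/2$.*

(ii) *An infinite-dimensional $L_p(\mu)$, $1<p<\infty$, has $(P_\beta)$ if and only if $\beta\le1/\max\{2,p\}$.*

(iii) *An infinite-dimensional Banach lattice $Y$ has $(P_0)$ if and only if it is superreflexive. In that case it has $(P_\beta)$ for $\beta<1/q_Y$ and fails it for $\beta>1/q_Y$.*

*Proof* The mapping in Theorem 3.3 is $C$-$\gamma$-paraconvex for every $\gamma$ and satisfies (H). Thus (i) follows from Theorems 3.2(iii) and 3.3 and Lemma 2.1(c). For (ii), use also Lemma 2.1(d) and the fact that the space contains $\ell_p$ isometrically.

For (iii), if $Y$ contains $\ell_1^m$'s uniformly, it is not superreflexive, and it fails $(P_0)$ by Theorem 3.3. Otherwise Lemma 2.1(c) and (d) show that it contains $\ell_{q_Y}^m$'s uniformly and is $q$-uniformly convexifiable for every $q>q_Y$. Apply Theorems 3.2(iii) and 3.3 again. ∎

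**Remark 3.3** Obstructions to Lipschitz selections are known for the family of all bounded closed convex sets [18] and for inverses of linear surjections [19]. They do not give Theorem 3.3. The first does not involve a convex graph, and the second disappears when $Y$ is a Hilbert space, where every bounded linear surjection from $Y$ onto a Banach space has a bounded linear right inverse.

## 4 Pareto minimizers and single-valued prederivatives

In this section $C$ is pointed and $\operatorname{int}C\ne\emptyset$. Consider
$$(\mathrm{SP})\qquad \min\nolimits_C\ G(x)\quad\text{subject to }x\in\Omega .$$

**Definition 4.1** ([20]) A point $(\bar x,\bar y)\in\operatorname{Gr}(G)$ with $\bar x\in\Omega$ is a *Pareto minimizer* of (SP) if $(\bar y-C)\cap G(\Omega)=\{\bar y\}$.

The necessary condition in [4, Theorem 4.1] says that $\Phi(\bar x-u)+\delta\|u-\bar x\|B_Y$ is not contained in $C\setminus\{0\}$. A ball-valued $\Phi$ satisfies it at every point, since this set contains 0. Single-valued prederivatives give a condition whose meaning can be identified exactly.

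**Theorem 4.1** *Let $\gamma>1$, $\bar y\in G(\bar x)$, and assume (H) with $S=\{\bar y\}$. The following are equivalent:*

(a) *$\psi(h)\notin\operatorname{int}C$ for every $h\in X$ and every continuous single-valued pseudo strict prederivative $\psi$ of $G+C$ at $(\bar x,\bar y)$;*

(b) *$d(\bar y-y,\,Y\setminus\operatorname{int}C)\le r\|x-\bar x\|^\gamma$ for all $(x,y)\in\operatorname{Gr}(G)$.*

*Both hold if $\bar x\in\operatorname{int}\Omega$ and $(\bar x,\bar y)$ is a Pareto minimizer of (SP).*

*Proof* Suppose that (a) fails. Since $0\notin\operatorname{int}C$, we may assume $\|h\|=1$ and $\psi(h)+2\varepsilon B_Y\subseteq\operatorname{int}C$ for some $\varepsilon>0$. For small $t>0$, Definition 2.2 with $u=\bar x$ and $u'=\bar x-th$ gives $y_t\in G(\bar x-th)$ such that
$$\bar y-y_t+\varepsilon tB_Y\subseteq\operatorname{int}C.$$
This contradicts (b) when $rt^\gamma<\varepsilon t$. It contradicts Pareto minimality when $\bar x-th\in\Omega$.

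Conversely, suppose that the inequality in (b) fails at $(x,y)\in\operatorname{Gr}(F)$. We may assume $x\ne\bar x$. Indeed, if $x=\bar x$, Lemma 3.1 gives points of $\operatorname{Gr}(F)$ arbitrarily near $(x,y)$ with a different first coordinate, and the inequality still fails there.

Put $\tau=\|x-\bar x\|$, $h_0=(x-\bar x)/\tau$ and $w_0=(y-\bar y)/\tau$. By (2.1), for $0<t<\tau$,
$$t^{-1}g(\bar x+th_0,\bar y+tw_0)\le r\tau^{\gamma-1}<d(-w_0,Y\setminus\operatorname{int}C).$$
Apply Lemma 3.2 with $W=\{h_0\}$ and $b$ strictly between the last two numbers. It gives $k\in-\operatorname{int}C$ satisfying an estimate (3.5) for $y=\bar y$ and $h=h_0$.

Let $\varphi_0=\varphi(\bar y,\cdot)$ be given by Theorem 3.2. Choose $x^*\in X^*$ with $\|x^*\|=x^*(h_0)=1$, and define
$$a(h)=(-x^*(h))_+,\qquad\psi(h)=\varphi_0(h+a(h)h_0)-a(h)k .$$
Then $\psi$ is continuous and positively homogeneous, and $\psi(-h_0)=-k\in\operatorname{int}C$.

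It remains to show that $\psi$ is a pseudo strict prederivative. Let $\rho$ be small, $u,u'\in\bar x+\rho B_X$ and $w\in F(u)\cap(\bar y+\rho B_Y)$. Put $h=u-u'$, $u''=u+a(h)h_0$ and $w''=w+a(h)k$. Since $a(h)\le\|h\|\le2\rho$, Lemma 3.4 gives $g(u'',w'')\le N'\rho^{1-1/\gamma}\|h\|$. Now apply (3.6) to $u'',u',w''$ with radius $(3+2\|k\|)\rho$. As $\|u''-u'\|\le2\|h\|$, we obtain
$$g(u',w-\psi(h))=g\big(u',w''-\varphi_0(u''-u')\big)\le N''\rho^{1-1/\gamma}\|h\|.$$
The constants $N'$ and $N''$ do not depend on $\rho,u,u',w$. Hence $\psi$ is a pseudo strict prederivative, and (a) fails. ∎

**Remark 4.1** If $G$ is $C$-convex, $r$ can be taken arbitrarily small. Condition (a) is then equivalent to weak minimality of $(\bar x,\bar y)$ on $X$. This parallels the classical conditions in terms of contingent derivatives [20].

## 5 Conclusion

The Lipschitz estimate of [4] extends to all $\gamma>0$ under (3.2), with a constant that is optimal for $\gamma\le2$. For $\gamma>1$, hypothesis (H) yields continuous single-valued pseudo strict prederivatives, and (1.1) yields strict prederivatives whose values are continuous images of $A(\bar x)$. The regularity that can be guaranteed for all domains $X$ is Lipschitz for finite-dimensional $Y$, and exactly $1/\max\{2,p\}$-Hölder for infinite-dimensional $L_p$ with $1<p<\infty$.

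We have not determined the best exponent for every Banach space $Y$, since Theorem 3.2 uses uniform convexity while Theorem 3.3 uses cotype. The lower bounds also rely on a specially constructed $X$, and a particular domain may allow more regularity.
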